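# Face Dimension and the Speed of the Affine-Scaling Algorithm with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first-order affine-scaling algorithm follows the steepest descent direction of a scaled problem. Near a boundary solution that is not a vertex, this problem becomes arbitrarily ill-conditioned, and the known rate estimates are sublinear. We ask what an exact line search achieves there, when steps are limited to a fraction $\nu<1$ of the way to the boundary. We assume an analytic strongly convex objective, primal non-degeneracy and strict complementarity. If the solution lies inside an edge, the algorithm converges linearly from almost every starting point, and for $\nu\le2/3$ the rate is $\sqrt{1-\nu}$ regardless of the data. If it lies inside a larger boundary face, on which the scaled Hessian is not a multiple of the identity, the objective error is $O(1/k)$ and, for almost every starting point, is not $o(1/k)$.

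Keywords: Interior point methods, affine-scaling algorithm, exact line search, rate of convergence.

## 1 Introduction

This paper is about the speed with which the affine-scaling algorithm minimizes a convex function over a polyhedron.

The algorithm is due to Dikin [4]. For linear programming with steps of a fraction $\nu\le 2/3$ of the way to the boundary, Tsuchiya and Muramatsu [9] proved that each iteration asymptotically multiplies the objective error by $1-\nu$. Gonzaga and Carlos [6] treated convex objectives by adding an exact line search. They proved that all accumulation points are optimal under primal non-degeneracy, and gave no rate.

Rates for quadratic objectives were obtained by Tseng, Bomze and Schachinger [8] and by Bomze, Mertikopoulos, Schachinger and Staudigl [2], within larger families of first-order methods. For the affine-scaling direction their bounds are sublinear. Linear convergence is known for the more expensive method that minimizes the quadratic objective on an ellipsoid; see Sun [7]. There is a good reason to expect slow convergence from the first-order method: scaling sends the curvature across the optimal face to zero, and preserves the curvature along it. With bounded step sizes the error at a non-degenerate, strictly complementary boundary solution is indeed at least of order $1/k$.

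An exact line search may take unbounded step sizes, and we ask whether it profits from this freedom. For analytic strongly convex problems with primal non-degeneracy and strict complementarity, the answer depends on the dimension of the boundary face containing the solution (Theorem 2.2).

- On an edge, convergence is linear for almost every starting point. For $\nu\le2/3$, two iterations asymptotically achieve what one achieves in linear programming.
- On a larger face whose curvatures are not all equal, the bound $O(1/k)$ is sharp for almost every starting point.

We have not found either statement in the literature.

The explanation starts from the zigzag of Cauchy's algorithm, analyzed by Akaike [1] and Forsythe [5]. Here the scaling perturbs the zigzag. On an edge there is an almost conserved quantity, which keeps the width of the zigzag from shrinking as fast as the distance to the edge. Every second step size then grows, until the step covers a fixed part of the way to the boundary. On a larger face these long steps amplify another component of the gradient, and they can be sustained only on a set of measure zero.

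Davis, Drusvyatskiy and Jiang [3] obtain nearly linear convergence on degenerate unconstrained problems by deliberately mixing short and long gradient steps. In our setting the line search creates the mixture by itself. We borrow Akaike's variance inequality and the invariant cone argument of stable manifold theory. Null sets are pulled back through the iteration as Yu [10] does for Cauchy's algorithm.

Section 2 states the algorithm and the theorem, and studies one iteration near the solution. Section 3 classifies the sequences generated by the algorithm and proves the theorem.

**Remark on notation:** $P_M$ is the orthogonal projection onto the null space $\mathcal N(M)$, and $e$ is a vector of ones. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the problem and on $\nu$. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$. The superscripts $+$ and $++$ mark values after one and two iterations. "Null" and "almost every" refer to Lebesgue measure on the affine hull of the feasible set.

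## 2 The algorithm

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad Ax=b,\quad x_Q\ge0, \tag{1}$$

where $A$ is $m\times n$ of rank $m$, $0<m<n$, and $Q\subset\{1,\dots,n\}$. A feasible point is *interior* if $x_Q>0$.

**Hypotheses.** (i) The function $f$ is real analytic and strongly convex on $\mathbb R^n$, and interior points exist. Let $x^*$ be the optimal solution.

(ii) Every feasible $x$ is primal non-degenerate: $A$ keeps rank $m$ when the columns $i\in Q$ with $x_i=0$ are deleted.

(iii) The set $N=\{i\in Q\mid x_i^*=0\}$ is nonempty, and the optimal multipliers $z_i^*$, $i\in N$, are positive.

**The optimal face.** Put $s=|N|$. The point $x^*$ lies in the relative interior of a face of dimension $d=n-m-s$, parallel to $T=\{h\in\mathcal N(A)\mid h_N=0\}$. The form

$$\langle h,h'\rangle=\sum_{i\in Q\setminus N}\frac{h_ih_i'}{(x_i^*)^2}+\sum_{i\notin Q}h_ih_i'$$

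is an inner product on $T$. The *curvatures* are the $d$ eigenvalues of the form $\nabla^2f(x^*)$ on $T$ with respect to this inner product. If $d=1$, we call the single curvature $L$, take a unit vector $h\in T$, and put $\omega=\sum_{i\in Q\setminus N}(h_i/x_i^*)^3$.

**The affine-scaling algorithm.** Let $D_x$ be the diagonal matrix with entries $x_i$ for $i\in Q$ and $1$ for $i\notin Q$.

**Algorithm 2.1** *Given $\nu\in(0,1)$ and an interior point $x^0$, repeat for $k=0,1,\dots$, with $x=x^k$:*

- Scaled gradient: $v=D_xP_{AD_x}D_x\nabla f(x)$.
- Exact step size: $t^e=\operatorname{argmin}_{t>0}f(x-tv)$.
- Largest allowed step size: $t^b=\nu\sup\{t\mid x_Q-tv_Q\ge0\}$.
- New point: $t=\min\{t^e,t^b\}$ and $x^{k+1}=x^+=x-tv$.

The step is *exact* if $t=t^e$, and *truncated* otherwise. This is the algorithm of [6] with its usual long-step rule. It is proved there that all accumulation points are optimal if $f$ is convex and continuously differentiable and the initial feasible level set is bounded and consists of non-degenerate points. Hence $x^k\to x^*$. Write $F=f-f(x^*)$ and $F_k=F(x^k)$.

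**Theorem 2.2** *Assume (i)–(iii). Then $F_k=O(1/k)$ for every $x^0$. Moreover:*

*(a) If $d=0$, then $\limsup F_k^{1/k}<1$ for every $x^0$.*

*(b) If $d=1$, then for every $x^0$ either*
$$\limsup F_k^{1/k}<1\qquad\text{or}\qquad kF_k\to\frac{sL}{2(1+s\omega^2)},$$
*and the first alternative holds for almost every $x^0$. If also $\nu\le2/3$ or $s=1$, then $F_k^{1/k}\to\sqrt{1-\nu}$ for almost every $x^0$.*

*(c) If $d\ge2$ and the curvatures are not all equal, then there is $c_*>0$ such that $\limsup kF_k\ge c_*$ for almost every $x^0$.*

Since $\|x-x^*\|^2\lesssim F$, linear convergence of $F_k$ implies that of $x^k$.

**Local coordinates.** Take an orthonormal basis $h^1,\dots,h^d$ of $T$ in which $\nabla^2f(x^*)$ is the diagonal matrix $\Lambda$ of curvatures. By (ii), for each $i\in N$ there is $a^i\in\mathcal N(A)$ with $\langle a^i,T\rangle=0$, $a^i_i=1/z_i^*$ and $a^i_j=0$ for the other $j\in N$. Write

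$$x=x^*+\sum_{i\in N}u_ia^i+\sum_{j=1}^dy_jh^j.$$

Vectors and derivatives are now expressed in the coordinates $(u,y)$. At $x^*$ we have $f_u=e$, $f_y=0$ and $f_{yy}=\Lambda$. Put

$$r=f_y,\qquad g=(u,r),\qquad p=\|u\|,\qquad\rho=\|r\|,\qquad\varepsilon=\|g\|,$$

and also $U=\operatorname{diag}(u)$ and $H=\operatorname{diag}(0,\Lambda)$. Then $g$ is an analytic coordinate system near $x^*$, and $\varepsilon\asymp\|x-x^*\|$.

The vector $v\in\mathcal N(A)$ is characterized by $h^TD_x^{-2}v=\nabla f(x)^Th$ for all $h\in\mathcal N(A)$. In our coordinates the form $D_x^{-2}$ is $\operatorname{diag}(U^{-2},0)+\Gamma(x)$, where $\Gamma$ is analytic near $x^*$, $\Gamma_{yy}(x^*)=I$ and $\Gamma_{uy}(x^*)=0$. Thus

$$v_u+U^2(\Gamma v)_u=U^2f_u,\qquad(\Gamma v)_y=r.$$

The matrix of this system is the identity at $x^*$. So $v$ extends analytically to a neighborhood of $x^*$, and for an analytic vector $\zeta$,

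$$v_u=U^2\zeta,\qquad\zeta=f_u+O(\varepsilon^2)=e+O(\varepsilon),\qquad v_y=\Gamma_{yy}^{-1}r+O(\varepsilon p^2)=r+O(\varepsilon^2). \tag{2}$$

**The algorithmic map.** The estimates below concern interior points sufficiently close to $x^*$.

**Lemma 2.3** *We have*

$$t^e\asymp\frac{\varepsilon^2}{(\rho+p^2)^2},\qquad\frac1t\asymp\frac{\rho^2}{\varepsilon^2}+p,\qquad t\|v\|^2\lesssim\varepsilon^2, \tag{3}$$

$$g^+=(I-tH)g+O(t\varepsilon^2),\qquad p-p^+\asymp tp^2,\qquad p^+\ge(1-\nu)p. \tag{4}$$

*If $\rho/p$ is small enough, then $t^b=\nu/\max_iu_i\zeta_i$. A truncated step requires $\rho^2\lesssim p^3$. An exact step satisfies*

$$(r^+)^Tv_y=-p^2\,(1+O(\varepsilon+\varepsilon^+)). \tag{5}$$

**Proof:** By (2), $\nabla f^Tv=\varepsilon^2(1+O(\varepsilon))$ and $\|v\|\asymp\rho+p^2$. Also

$$t^e=\nabla f^Tv\,/\,v^TGv, \tag{6}$$

where $G$ is the mean Hessian between $x$ and $x-t^ev$. This segment lies in a bounded level set of $f$, which gives the first and third estimates in (3).

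The ratio $v_i/x_i$ is $u_i\zeta_i$ for $i\in N$, and is $O(\rho+p^2)$ for $i\in Q\setminus N$. This gives the formula for $t^b$, and $1/\varepsilon\lesssim t^b\lesssim1/p$ in general. If $\rho\ge p$, then $t=t^e\asymp1$. If $\rho\le p$, then $t^b\asymp1/p$. The estimate of $1/t$ and the claim about truncated steps follow.

Taylor's formula gives $r^+=r-t\Lambda r+O(t\varepsilon^2+t^2\|v\|^2)$. Together with $u_i^+=u_i(1-tu_i\zeta_i)$ and $0<tu_i\zeta_i\le\nu$, this proves (4). Finally, (5) is the equation $\nabla f(x^+)^Tv=0$. ∎

**Lemma 2.4** *We have $F-F^+\gtrsim\varepsilon^2$, and $F_k=O(1/k)$. There is a constant $C_0$ such that, for every small $\delta>0$, the set of interior points*

$$\Omega_\delta=\{x\mid F\le\delta,\ F\le C_0p\}$$

*is mapped into itself and is entered by every sequence of iterates. On this set $F\asymp p$ and $\varepsilon^2\lesssim p$.*

**Proof:** Strong convexity gives $F-e^Tu\asymp\varepsilon^2$, so $F\asymp p+\rho^2$. Since $t\gtrsim1$, we have $f(x^+)\le f(x-cv)$ for a small constant $c$. Hence $F-F^+\gtrsim\varepsilon^2\gtrsim F^2$, and $F_k=O(1/k)$.

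If $\rho^2\ge p$, then $F^+\le(1-c)F$ and $p^+\ge(1-Cp)p$, so $F/p$ decreases by a fixed factor. If $\rho^2\le p$, then $F^+/p^+\le F/((1-\nu)p)\lesssim1$. The claims about $\Omega_\delta$ follow. ∎

**Comparison with Cauchy's algorithm.** Let $d\ge1$, and define

$$\mu(g)=\frac{g^THg}{\varepsilon^2},\qquad\beta(g)=\frac{\|Hg-\mu(g)g\|}{\varepsilon},\qquad\mathcal C(g)=g-\frac{Hg}{\mu(g)}.$$

The function $\varepsilon^{-2}\nabla f(x-tv)^Tv$ is analytic in $(\varepsilon,g/\varepsilon,t)$, and equals $1-t\mu$ at $\varepsilon=0$. So on any fixed cone $\rho\ge c\varepsilon$, both $t=t^e$ and $g^+/\varepsilon$ are analytic in the polar coordinates $(\varepsilon,g/\varepsilon)$, up to and including $\varepsilon=0$. On such a cone,

$$t=1/\mu+O(\varepsilon),\qquad g^+=\mathcal C(g)+O(\varepsilon^2). \tag{7}$$

A function of this kind that is $O(\varepsilon^j)$ is divisible by $\varepsilon^j$, so its gradient in $g$ is $O(\varepsilon^{j-1})$. Remainders on these cones may therefore be differentiated.

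**Lemma 2.5** *For each $\eta>0$ there are $C_\eta,c_\eta>0$ with the following properties.*

*(i) If $\beta\ge\eta$ and $\varepsilon$ is small enough, then the step is exact, $t\le C_\eta$ and $\beta^+\ge\beta-C_\eta\varepsilon$.*

*(ii) If $\beta_k\ge\eta$ for infinitely many $k$, then $\limsup kF_k\ge c_\eta$.*

**Proof:** (i) We have $\rho\gtrsim\eta\varepsilon$, so (7) applies. The unit vectors $w=g/\varepsilon$ and $w'=(\mu w-Hw)/\beta$ are orthogonal. This gives Akaike's inequality

$$\beta(\mathcal C(g))=\beta(w')\ge|w^THw'|=\beta(g).$$

Now use (7), the bound $\|\mathcal C(g)\|\gtrsim\eta\varepsilon$, and the Lipschitz continuity of $\beta$ on the unit sphere.

(ii) Take a large $k$ with $\beta_k\ge\eta$, and let $l=\lfloor\sigma/F_k\rfloor$ for a fixed $\sigma>0$. By Lemma 2.4 and the Cauchy–Schwarz inequality,

$$\sum_{j=k}^{k+l-1}\varepsilon_j\lesssim(lF_k)^{1/2}\le\sqrt\sigma.$$

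If $\sigma$ is small in terms of $\eta$, induction with (i) gives $\beta_j\ge\eta/2$ and $t_j\le C_{\eta/2}$ throughout this range. Then (4) gives $p_{k+l}\ge p_k/2$. Since $F\asymp p$, we obtain $(k+l)F_{k+l}\gtrsim\sigma$. ∎

The next lemma turns local statements about null sets into statements about starting points.

**Lemma 2.6** *If $d\ge1$, the starting points whose iterates meet a given null set form a null set.*

**Proof:** At each point, $x\mapsto x^+$ agrees with $x\mapsto x-t^ev$ or with one of the maps $x\mapsto x-(\nu x_i/v_i)v$, where $i\in Q$ and $v_i\not\equiv0$. It suffices to show that each of these is a local diffeomorphism outside a null set. The first is analytic on the set of interior points. The others are quotients of analytic functions on the union of that set with a neighborhood of $x^*$. Both domains are connected, so we need only one point with nonzero Jacobian for each map.

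For the first map, put $M=I-H/\mu$. The derivative of $\mathcal C$ is $M-2Hg\,g^TM/(g^THg)$, with determinant $-\det M$. This is nonzero when $\mu$ is not an eigenvalue of $H$, and (7) gives the required point.

For the other maps, put $t=\nu x_i/v_i$ and $M=I-tv'$, where $v'$ is the derivative of $v$. Differentiating $tv_i=\nu x_i$ in a direction $h$ gives $v_i\,\nabla t^Th=(Mh)_i-(1-\nu)h_i$. Hence the Jacobian is

$$\det(M-v\nabla t^T)=(1-\nu)\,(\operatorname{adj}(M)v)_i/v_i.$$

Here the subscript $i$ denotes the original component, a nonzero linear function $h_i=a^Th_u+\hat a^Th_y$.

Let $(u,y)=\sigma(\bar u,\bar y)$ with $\sigma\downarrow0$. Divide the $u$-rows of $M$ and $v$ by $t\sigma$, divide their $y$-rows by $t$, and then multiply $v$ by $t/\sigma$. This multiplies $\operatorname{adj}(M)v$ by a nonzero scalar. In the cases below $\theta=\lim1/(t\sigma)$ is finite, and by (2) the rescaled objects tend to

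$$M_0=\begin{pmatrix}\theta I-2\bar U&0\\-f_{yu}(x^*)&-\Lambda\end{pmatrix},\qquad v_0=\begin{pmatrix}\bar U^2e\\f_{yu}(x^*)\bar u+\Lambda\bar y\end{pmatrix}.$$

If $\hat a\ne0$, take $\bar u=0$ and a generic $\bar y$. Then $\theta\ne0$ and $(M_0^{-1}v_0)_i=-\hat a^T\bar y\ne0$. If $\hat a=0$, take $\bar y=0$ and a generic $\bar u$. Then

$$(\operatorname{adj}(M_0)v_0)_i=\det(-\Lambda)\sum_ja_j\bar u_j^2\prod_{l\ne j}(\theta-2\bar u_l).$$

For $i\in N$ we have $\theta=\bar u_i/\nu$, and the sum consists of one nonzero term. For $i\notin N$ we have $\theta=0$, and the sum is $(-2)^{s-1}(a^T\bar u)\prod_l\bar u_l\ne0$. ∎

The last lemma of this section is a perturbed form of the centering property known in linear programming [9].

**Lemma 2.7** *If $\limsup_k t_k\max_iu_i^k\le2/3$, then $u_i^k/u_j^k\to1$ for all $i,j\in N$.*

**Proof:** Fix $i,j$. Put $a=t\max\{u_i,u_j\}$ and $\psi=|\log(u_i/u_j)|$, and let $\sigma=\exp(-\psi)$. Since $u^k\to0$, we have $\sum a_k=\infty$. Up to a factor $\exp(o(a))$, one iteration changes the ratio $\sigma$ into $\sigma'=\sigma(1-a\sigma)/(1-a)$. Within the same error we may assume $a\le2/3$. Then $\sigma'\ge\sigma(1+a(1-\sigma))$ and

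$$1-\sigma\sigma'=\frac{(1-\sigma)\,(1+\sigma-a(1+\sigma+\sigma^2))}{1-a}\ge\frac{(1-\sigma)^2}3.$$

Hence $\psi^+\le\psi-a(1-\exp(-\psi))^2/3+o(a)$, which implies $\psi_k\to0$. ∎

**Remark on bounded steps:** Suppose a sequence moves along the directions $-v$ with bounded step sizes and converges to $x^*$. By (2), $1/u_i^k$ grows at most linearly, so $\liminf kF_k>0$. Linear convergence therefore requires unbounded step sizes.

## 3 Speed of convergence

If $d=0$, then $tp\asymp1$ by (3), and (4) proves part (a) of the theorem. From now on $d\ge1$. In view of Lemma 2.5, we first study the sequences along which $\beta$ stays small.

**The terminal set.** Choose $\eta>0$ small, and then $\delta>0$ small in terms of $\eta$, so that in particular $\varepsilon\le\eta$ on $\Omega_\delta$. Until Lemma 3.6, constants do not depend on $\eta$ or $\delta$. Define the Borel set

$$\Sigma=\{x\in\Omega_\delta\mid\beta\le\eta\text{ at }x\text{ and at all its iterates}\}.$$

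Let $0=\mu_0<\mu_1<\dots<\mu_q$ be the distinct eigenvalues of $H$, and let $g_{[0]}=u,\ g_{[1]},\dots,g_{[q]}$ be the corresponding blocks of $g$. If $\beta\le\eta$, there is a *dominant* index $i$ with $\|g-g_{[i]}\|\asymp\beta\varepsilon$.

We call the point *long* if $i=0$. In this case (3) gives

$$\rho\lesssim\eta p,\qquad t\gtrsim1/\eta,\qquad tp\lesssim1,\qquad t\rho^2\lesssim p^2. \tag{8}$$

We call it *short* if $i\ge1$. Then the step is exact and $t=1/\mu_i+O(\beta^2+\varepsilon)$ by (7). Thus $|1-t\mu_j|\asymp1$ for $j\ne i$, and

$$\|g^+_{[i]}\|\lesssim(\beta^2+\varepsilon)\varepsilon,\qquad\varepsilon^+\lesssim(\beta+\varepsilon)\varepsilon,\qquad(g^+)^Tg=O(\varepsilon^2\varepsilon^+). \tag{9}$$

The last estimate follows from (2) and (5), because $(u^+)^Tu=p^2+O(p^3)$ and $p^2\lesssim\varepsilon\varepsilon^+$.

**Lemma 3.1** *On $\Sigma$, all blocks of $r$ except the largest are $O(\varepsilon^2)$.*

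**Proof:** Assume $q\ge2$. Let $w$ be the second largest norm of a block of $r$, and put $\xi=w/\varepsilon^2$. Suppose $\xi\ge K$, where $K$ is a large constant.

(i) Fact: At a long point $\xi^+\gtrsim\xi$. If $x^+$ is also long, then $\xi^+\gtrsim\xi/\eta$.

Indeed, (4) gives $w^+\gtrsim tw$, and (8) gives $(\varepsilon^+)^2\lesssim p^2+t^2\rho^2\lesssim tp^2$. If $x^+$ is long, then $\varepsilon^+\lesssim p$, so $\xi^+\gtrsim t\xi$.

(ii) Fact: At a short point $\xi^+\gtrsim\xi/\eta$.

Let $i$ be dominant. Since $\beta\varepsilon\gtrsim w\ge K\varepsilon^2$, we have $\varepsilon^+\asymp\beta\varepsilon$. By (9), the dominant index $l$ of $g^+$ differs from $i$. Consider the terms of $(g^+)^Tg$ block by block. By (4), the term of index $l$ has absolute value $\gtrsim(\varepsilon^+)^2$. The terms of index other than $i,l$ are $O(\eta(\varepsilon^+)^2)$. By (9), the whole sum is $O((\varepsilon^+)^2/K)$. The term of index $i$ must compensate, and so

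$$\|g^+_{[i]}\|\gtrsim(\varepsilon^+)^2/\varepsilon.$$

The block of norm $w$ keeps a norm $\gtrsim w$. Hence $\xi^+\gtrsim\min\{\xi/\beta^2,1/\varepsilon\}$. Since $\xi\lesssim\eta/\varepsilon$, the fact follows.

Let $c\le1$ be a constant valid in both facts. If $\xi\ge K/c$ at a point of $\Sigma$, then $\xi$ stays above $K$ and gains a factor of at least $c^2/\eta$ in every two iterations. But $\xi_k\le1/p_k\le(1-\nu)^{-k}/p_0$. For small $\eta$ this is a contradiction. ∎

Let $\Sigma_0$ consist of the points of $\Sigma$ that are long and have only long iterates. For $i\ge1$, let $\Sigma_i$ consist of the long points of $\Sigma$ with $\|g_{[i]}\|\ge c_1p^{3/2}$. The constant $c_1$ is fixed in the next proof.

**Lemma 3.2** *(i) A short point of $\Sigma$ with dominant index $i$ is mapped into $\Sigma_i$, with $\varepsilon^+\asymp p$ and $\rho^+\gtrsim p^2/\varepsilon$.*

*(ii) A point of $\Sigma_i$, $i\ge1$, has $t\asymp t^e\asymp p^2/\rho^2$. It is mapped to a short point with dominant index $i$ and $\varepsilon^+\asymp p^2/\rho$.*

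*(iii) On $\Sigma_0$ we have $\rho\lesssim p^2$ and $t=t^b\asymp1/p$.*

**Proof:** (i) Lemma 3.1 gives $\beta\varepsilon\lesssim p+\varepsilon^2\lesssim p$. Then $\varepsilon^+\lesssim p\lesssim p^+$ by (9), so $x^+$ is long. In (5) we have $v_y=g_{[i]}+O(\varepsilon^2)$ and $\rho^+\varepsilon^2\lesssim\eta p^2$. Therefore $\|g^+_{[i]}\|\gtrsim p^2/\varepsilon\gtrsim p^{3/2}$, which fixes $c_1$.

(ii) The step sizes come from (3). By Lemma 3.1 the other blocks of $r$ are $O(p^2)$. By (4), $\|g^+_{[i]}\|\asymp p^2/\rho\gtrsim p/\eta$, while all other blocks of $g^+$ are $O(p)$.

(iii) Since $x^+$ is long, (4) gives $t\rho\lesssim p$. If $\rho\ge p^{3/2}$, then (3) would give $t\rho\asymp p^2/\rho\gtrsim p/\eta$. Hence $\rho<p^{3/2}$, and so $t\asymp1/p$ and $\rho\lesssim p^2$. Finally $t^e\gtrsim p^{-2}$, so $t=t^b$. ∎

**Instability of the long steps.** A sequence in $\Sigma$ thus takes only long steps, or ends by alternating long and short ones. The first pattern is always exceptional. The second is exceptional as soon as there are two different curvatures.

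**Lemma 3.3** *The set $\Sigma_0$ is null. If $q\ge2$, then $\Sigma_1,\dots,\Sigma_q$ are null.*

**Proof:** We compare two sequences by differentiating the iteration along a segment in the coordinates $g$. Dots denote these derivatives, which exist almost everywhere on the segment because $t$ is locally Lipschitz. By (2),

$$\dot v_u=O(p\|\dot u\|+p^2\|\dot r\|),\qquad\dot v_y=\dot r+O(\varepsilon\|\dot g\|).$$

We have $\dot x^+=\dot x-t\dot v-\dot tv$, and the Hessians at $x$ and $x^+$ differ by $O(t\|v\|)$. With (3) this yields

$$\begin{aligned}\dot u^+&=O\big(\|\dot u\|+tp^2\|\dot r\|+p^2|\dot t|\big),\\ \dot r^+&=(I-t\Lambda)\dot r-\dot t\Lambda r+O\big(t\varepsilon\|\dot u\|+t(\varepsilon+t\rho)\|\dot r\|+\varepsilon^2|\dot t|\big).\end{aligned} \tag{10}$$

Let $x^e=x-t^ev$ and $G^e=\nabla^2f(x^e)$. Differentiating $\nabla f(x^e)^Tv=0$ gives

$$(v^TG^ev)\,\dot t^e=\nabla f(x^e)^T\dot v+v^TG^e(\dot x-t^e\dot v). \tag{11}$$

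Fix $i\ge1$, and let $r_\perp$ collect the blocks of $r$ other than $i$. For two points $x,x'$ take $\dot g=g'-g$, and put

$$\alpha=\frac{\|\dot u\|}p+\frac{\|\dot r\|}\rho,\qquad\chi=\frac{\|\dot r_\perp\|}{\varepsilon^2},$$

with denominators evaluated at $x$. In the next two facts we assume $\alpha\le1/2$. Then $p,\rho,\varepsilon$ vary by bounded factors along the segment, and the bound $r_\perp=O(\varepsilon^2)$ extends from its ends to all of it.

(i) Fact: If $x,x'\in\Sigma_i$, then $\alpha^+\lesssim\alpha$ and $\chi^+\ge c\chi-C\alpha$.

Put $\ell=p^2/\rho$, so that $t\rho\asymp\ell$ and $tp^2\asymp\ell^2$. We have $\dot v=(O(p^2\alpha),O(\rho\alpha))$ and $\nabla f(x^e)=(O(1),O(\ell))$. The right side of (11) is thus $O(p^2\alpha)$, and $|\dot t^e|\lesssim t^e\alpha$. The formula for $t^b$ gives $|\dot t^b|\lesssim t^b\alpha$. Hence $|\dot t|\lesssim t\alpha$, and (10) gives

$$\dot u^+=O(p\alpha),\qquad\dot r^+=O(\ell\alpha),\qquad\dot r_\perp^+=(I-t\Lambda)\dot r_\perp+O(\ell^2\alpha).$$

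The diagonal entries of $I-t\Lambda$ are negative and of order $t$ along the segment. Integrate, and use $\rho^+\asymp\varepsilon^+\asymp\ell$.

(ii) Fact: If $x,x'\in\Sigma$ are short with dominant index $i$, and $R=\varepsilon^2/p^2$, then $\chi^+\ge R(c\chi-C\alpha)$ and $\alpha^+\lesssim\eta R\alpha+\eta\chi^+$.

Here $p\lesssim\eta\varepsilon$, so $R\gtrsim\eta^{-2}$. Along the segment $r^+=O(p)$ and $(I-t\Lambda)r=O(p)$. The first term on the right of (11) is therefore $O(\eta\varepsilon^2\alpha)$. Also

$$\dot x-t\dot v=\big(0,(\Lambda^{-1}-tI)\dot r\big)+O(\eta\varepsilon\alpha),$$

so the second term is $r^T(I-t\Lambda)\dot r+O(\eta\varepsilon^2\alpha)=O(\eta\varepsilon^2\alpha)$. Hence $|\dot t|\lesssim\eta\alpha$. Since $1-t\mu_i=O(\eta)$, (10) gives

$$\dot u^+=O(p\alpha),\qquad\dot g^+_{[i]}=O(\eta\varepsilon\alpha),\qquad\dot r_\perp^+=(I-t\Lambda)\dot r_\perp+O(\varepsilon^2\alpha).$$

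The factors $1-t\mu_j$, $j\ne i$, keep their signs and stay away from zero. Integrate, and use $\varepsilon^+\asymp p$ and $\rho^+\gtrsim p^2/\varepsilon$.

Now let $x,x'\in\Sigma_i$ satisfy

$$\alpha\le\kappa\min\{1,\chi\}, \tag{12}$$

where $\kappa$ is a small constant. The two facts give $\chi^{++}\gtrsim R\chi$ and $\alpha^{++}\lesssim\eta\chi^{++}$, with $R$ evaluated at $x^+$. The two new points lie in $\Sigma_i$ and have comparable values of $p$, so Lemma 3.1 gives $\chi^{++}\lesssim1$. For small $\eta$, condition (12) is therefore preserved, and $\chi$ at least doubles in every two iterations while staying bounded. Thus $\chi=0$, and $x=x'$.

If two points of $\Sigma_i$ have the same $u$ and the same block $g_{[i]}$, then $\chi\lesssim1$ and $\alpha=\chi\varepsilon^2/\rho\lesssim\sqrt p\,\chi$. They satisfy (12), so they coincide. For $q\ge2$, Fubini's theorem shows that $\Sigma_i$ is null.

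For $\Sigma_0$, use instead $\alpha=\|\dot u\|/p$ and $\chi=\|\dot r\|/p^2$. If $\alpha\le1/2$, then $\rho\lesssim p^2$ and $t=t^b$ along the segment, so $|\dot t|\lesssim t(\alpha+p^2\chi)$. Now (10) gives

$$\alpha^+\lesssim\alpha+p^2\chi,\qquad\chi^+\ge(c\chi-C\alpha)/p.$$

By Lemma 3.2(iii), $\chi$ stays bounded. Again (12) is preserved and forces $x=x'$. Hence $\Sigma_0$ has at most one point for each $u$, and is null. ∎

This proves part (c) of the theorem. If $q\ge2$, Lemmas 2.6, 3.2 and 3.3 show that almost no sequence enters $\Sigma$. Every other sequence has $\beta_k>\eta$ infinitely often, and Lemma 2.5(ii) applies.

**Edges.** From now on $d=1$, so $r$ is a scalar and $\beta=Lp\rho/\varepsilon^2$. At a point of $\Omega_\delta$ with $\rho\ge p$, the step is exact and $t\asymp1$. By (4), (5) and $\rho^2\lesssim p$, there is a constant $c_2$ such that

$$p^+=p(1+O(p)),\qquad\rho^+\rho=p^2(1+O(\varepsilon)),\qquad\rho^+\ge c_2(p^+)^{3/2}. \tag{13}$$

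For a small constant $\eta_1$, define

$$Z=\{x\in\Omega_\delta\mid c_2p^{3/2}\le\rho\le\eta_1p\}.$$

We take $\eta$ so small that $\beta\le\eta$ implies $\min\{p/\rho,\rho/p\}\le\eta_1/2$. The set $Z$ is a trap in which the algorithm accelerates.

**Lemma 3.4** *Two iterations map $Z$ into itself. A sequence that enters $Z$ satisfies $\limsup F_k^{1/k}<1$. If $\nu\le2/3$ or $s=1$, it satisfies $F_k^{1/k}\to\sqrt{1-\nu}$.*

**Proof:** For $x\in Z$ put $\sigma=\rho/p$, $a=\sigma^2/p$ and $\ell=p/\sigma$. Then $a\ge c_2^2$ and $p\le\ell\lesssim\sqrt p$. By (3), $t\asymp t^e\asymp\sigma^{-2}$, so

$$tp\asymp1/a=\ell/\sigma. \tag{14}$$

By (2), $v_y=r(1+O(p))$ and $v_u=O(\rho\ell)$. The segment from $x$ to $x-t^ev$ lies within $O(\ell)$ of $x^*$. Hence (6) and Taylor's formula give

$$t^eL-1=\sigma^{-2}(1+O(\ell)),\qquad r^+=-(tL-1)\,r\,(1+O(\ell)).$$

Thus $\rho^+=\theta\ell(1+O(\ell))$, where $\theta=(tL-1)/(t^eL-1)$ lies in $[c,1]$. For small $\eta_1$ we may apply (13) at $x^+$. It gives the lower bound on $\rho^{++}$ required in $Z$, and

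$$\sigma^{++}=\frac\sigma\theta\,\frac{p^+}p\,(1+O(\ell)),\qquad a^{++}=\frac a{\theta^2}\,\frac{p^+}p\,(1+O(\ell)). \tag{15}$$

If the step from $x$ is exact, then $\theta=1$. We have $p^+/p\le1-ctp$, while $\ell\lesssim\eta_1tp$ by (14). So $\sigma^{++}\le\sigma$ and $a^{++}\le a-c$. If the step is truncated, then $a\lesssim1$ by Lemma 2.3. So $a^{++}\lesssim1$ and $\sigma^{++}\le C\sqrt p\le\eta_1$.

In both cases $x^{++}\in Z$, and $a$ stays bounded along every second iterate. By (14) and (4), $p$ decreases by a fixed factor in every two iterations. Since $F\asymp p$, convergence is linear.

Now let $\nu\le2/3$ or $s=1$. Then $u_i=(1+o(1))p/\sqrt s$, by Lemma 2.7 in the first case and trivially in the second. Also $\sigma\to0$. With $\tilde a=L\sqrt s\,a$ we obtain

$$p^+/p=1-\min\{\nu,1/\tilde a\}+o(1),\qquad\theta=\min\{\nu\tilde a,1\}+o(1).$$

Hence (15) becomes $\tilde a^{++}=\phi(\tilde a)+o(1)$, where

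$$\phi(\tilde a)=\begin{cases}\tilde a-1,&\tilde a\ge1/\nu,\\(1-\nu)/(\nu^2\tilde a),&\tilde a\le1/\nu.\end{cases}$$

Since $\phi\ge(1-\nu)/\nu$, we have $\liminf\tilde a\ge(1-\nu)/\nu$. It follows that $\tilde a^{++}\le\max\{\tilde a-1,1/\nu\}+o(1)$, and so $\limsup\tilde a\le1/\nu$. Therefore $p^{++}/p\to1-\nu$, which gives the rate. ∎

Call a sequence *balanced* if $\beta_k>\eta$ for all large $k$.

**Lemma 3.5** *A sequence that is not balanced enters $Z$ or $\Sigma_0$.*

**Proof:** By (13), a short point of $\Omega_\delta$ is mapped into $Z$. So assume that all late iterates with $\beta\le\eta$ are long. If $\beta_k\le\eta$ for all large $k$, the sequence enters $\Sigma_0$. Otherwise $\beta_k$ crosses the level $\eta$ downwards infinitely often. By Lemma 2.5(i), there are then arbitrarily late long iterates with $\eta/2\le\beta\le\eta$, and these belong to $Z$. ∎

**Balanced sequences.** Constants may now depend on $\eta$. On the cone $\beta\ge\eta$ we have $p\asymp\rho\asymp\varepsilon\asymp F$. The almost conserved quantity mentioned in the introduction is

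$$J=r+r^++2\omega F.$$

**Lemma 3.6** *Let $\tau(u,J)=\big(4+(J-2\omega e^Tu)^2/p^2\big)/L$. On the cone $\beta\ge\eta$ near $x^*$,*

$$J^{++}=J+O(p^3),\qquad u^{++}=u-\tau U^2e+O(p^3),\qquad F^{++}=F-\tau p^2+O(p^3).$$

*The gradients of the remainders are $O(p^2)$.*

**Proof:** Number the point and its successors $0,1,2,3$. The steps between them are exact by Lemma 2.5(i). Put $\gamma=\Gamma_{yy}$, so that $\gamma(x^*)=1$ and $\gamma_y(x^*)=-2\omega$. By (2), the equation $\nabla f(x^{j+1})^Tv(x^j)=0$ reads

$$r_jr_{j+1}=-\gamma(x^j)\sum_{i\in N}(u_i^j)^2f_{u_i}(x^j)f_{u_i}(x^{j+1})+O(p^4). \tag{16}$$

In particular $r_jr_{j+1}=-p^2+O(p^3)$. Since $u$ changes by $O(p^2)$ in each step, it follows that $x^{j+2}=x^j+O(p^2)$. Put $\Delta=(r_0-r_1)/L$ and $S=\sum u_i^3$. By (2) and (4), up to errors $O(p^2)$,

$$t_0r_0=\Delta,\qquad t_1r_1=-\Delta,\qquad y_1-y_0=-\Delta.$$

Subtracting (16) for $j=0$ from (16) for $j=1$ gives

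$$r_1(r_2-r_0)=-2\omega\Delta p^2+2t_0S+O(p^4).$$

Multiply by $1/r_1=-(r_0/p^2)(1+O(p))$, and repeat the argument one step later:

$$r_2-r_0=2\Delta(\omega r_0-S/p^2)+O(p^3),\qquad r_3-r_1=-2\Delta(\omega r_1-S/p^2)+O(p^3).$$

The sum of these is $2\omega L\Delta^2+O(p^3)$. Each of the first two steps is exact, so it decreases $F$ by $L\Delta^2/2+O(p^3)$. This proves the formula for $J$.

Next, $L^2\Delta^2=(r_0+r_1)^2-4r_0r_1$ and $F=e^Tu+O(p^2)$, so $L\Delta^2=\tau p^2+O(p^3)$. This gives the formula for $F$. It also gives

$$t_0+t_1=\Delta/r_0-\Delta/r_1+O(p)=\tau+O(p),$$

and with it the formula for $u$. The remainders are analytic in polar coordinates, so they may be differentiated. ∎

**Lemma 3.7** *A balanced sequence satisfies $kF_k\to sL/(2(1+s\omega^2))$. The starting points of balanced sequences form a null set.*

**Proof:** Along a balanced sequence $t_k$ is bounded, so $u_i^k/u_j^k\to1$ by Lemma 2.7. Since $J_k\to0$, Lemmas 3.6 and 2.4 give

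$$|J_k|\lesssim\sum_{j\ge k}p_j^3\lesssim F_k\sum_{j\ge k}\varepsilon_j^2\lesssim p_k^2. \tag{17}$$

Hence $\tau\to4(1+s\omega^2)/L$ and $p^2/F^2\to1/s$. The increase of $1/F$ in two iterations tends to $4(1+s\omega^2)/(sL)$, which proves the first claim.

On the cone $\beta\ge\eta$ we have $J=r-p^2/r+2\omega e^Tu+O(p^2)$, so $\partial J/\partial r\asymp1$. Thus $(u,J)$ are coordinates on each of its halves $r>0$ and $r<0$, and two iterations preserve the sign of $r$. For small $\vartheta>0$ consider the convex cone

$$W=\{(u,J)\mid0<u_i\le(1+\vartheta)u_j\text{ for all }i,j,\ \ |J|\le\vartheta e^Tu\}.$$

Since $\eta$ is small, each half covers the part of $W$ near the origin. Let $\mathcal B$ be the Borel set of points which, together with all their iterates, satisfy $\beta\ge\eta$, $p\le\vartheta$ and $(u,J)\in W$. Every balanced sequence enters $\mathcal B$, and (17) holds on $\mathcal B$.

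The gradient of $e^Tu/p$ vanishes when all $u_i$ are equal. Hence on $W$ we have $\partial_u\tau=O(\vartheta/p)$ and $\partial_J\tau=O(1/p)$. By Lemma 3.6, $\partial u^{++}/\partial u=I-2\tau U+O(\vartheta p)$, which has norm at most $1-cp$ for small $\vartheta$.

Take two points of $\mathcal B$ in the same half, and put $\alpha=\|u'-u\|$ and $\chi=|J'-J|$. If $\alpha\le p/2$, integration along the segment joining them in $W$ gives

$$\alpha^{++}\le(1-cp)\alpha+Cp\chi,\qquad\chi^{++}\ge\chi-Cp^2(\alpha+\chi).$$

Let $K=2C/c$. If also $\alpha\le K\chi$, then for small $\vartheta$

$$\alpha^{++}\le K(1-cp/2)\chi\le K\chi^{++},\qquad\chi^{++}\ge(1-C(1+K)p^2)\chi.$$

The two new points have comparable values of $p$, so (17) gives $\alpha^{++}\lesssim Kp^2$. Hence $\alpha^{++}\le p^{++}/2$, and both conditions persist.

Suppose now that initially $u'=u$. Since $\sum p_k^2<\infty$, the quantity $\chi$ stays above a positive multiple of its initial value. But $\chi\to0$ by (17), so the two points coincide. Thus $\mathcal B$ has at most two points for each $u$ and is null. Lemma 2.6 completes the proof. ∎

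We can now prove part (b). By Lemma 3.5, every sequence enters $Z$, enters $\Sigma_0$, or is balanced. In the first case it converges linearly by Lemma 3.4, and in the second by Lemma 3.2(iii) and (4). In the third, Lemma 3.7 gives the limit of $kF_k$. By Lemmas 2.6, 3.3 and 3.7, the last two cases occur only for a null set of starting points. So Lemma 3.4 applies to almost every sequence, and the proof of Theorem 2.2 is complete.

**Remark on the scope of the theorem:** Part (c) bounds the error from below along a subsequence; we do not claim that $kF_k$ converges. When $d\ge2$ and all curvatures coincide, the theorem gives only the upper bound $O(1/k)$.

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1-16, 1959.

[2] I. M. Bomze, P. Mertikopoulos, W. Schachinger and M. Staudigl. Hessian barrier algorithms for linearly constrained optimization problems. *SIAM J. Optim.*, 29:2100-2127, 2019.

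[3] D. Davis, D. Drusvyatskiy and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.

[4] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Mathematics Doklady*, 8:674-675, 1967.

[5] G. E. Forsythe. On the asymptotic directions of the $s$-dimensional optimum gradient method. *Numer. Math.*, 11:57-76, 1968.

[6] C. C. Gonzaga and L. A. Carlos. *A primal affine-scaling algorithm for linearly constrained convex programs.* Report ES-238/90, COPPE, Federal University of Rio de Janeiro, 1990; revised 2002.

[7] J. Sun. A convergence proof for an affine-scaling algorithm for convex quadratic programming without nondegeneracy assumptions. *Math. Programming*, 60:69-79, 1993.

[8] P. Tseng, I. M. Bomze and W. Schachinger. A first-order interior-point method for linearly constrained smooth optimization. *Math. Programming*, 127:399-424, 2011.

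[9] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM J. Optim.*, 5:525-551, 1995.

[10] T. Yu. The essential best and average rate of convergence of the exact line search gradient descent method. arXiv:2305.09140, 2023.
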